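# One Order Suffices: Constant-Factor Optimal Context Shuffling under Arbitrary Position Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model searches $N$ documents for one relevant item, its response depends on where that item is placed. Gold Panning exploits this by repeatedly moving the most plausible documents to the most diagnostic positions, a rule called signal anchoring. Its analysis assumes independent citations, bounded likelihood ratios, and a policy that serves the relevant document well. It leaves open whether another policy could be much faster. We drop these assumptions and answer the question up to a universal constant. We treat the model as an arbitrary memoryless channel $W$ from the needle's position to the output. We define a single-letter *shuffling capacity* $\mathcal C(W)$ and prove that the optimal number of calls at constant error is $\Theta(1/\mathcal C(W))$. For every channel there is one fixed order of the positions with which anchoring attains this bound. We also determine the optimal non-adaptive cost of every channel. It exceeds the adaptive cost by at most a factor $O(\log N)$, and this factor is attained. Finally, ordering positions by Youden's index can lose an unbounded factor, even with independent citations.

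## 1. Introduction

Long-context language models use evidence at some positions far more reliably than at others (Liu et al., 2024). A user with black-box access can respond by asking the same question several times with the documents rearranged. **Permutation Self-Consistency** (PSC; Tang et al., 2024) draws the arrangements at random. **Gold Panning** (Byerly & Khashabi, 2025) chooses them adaptively. It sorts the positions once by diagnosticity, sorts the documents in each round by belief, and matches the two lists.

Gold Panning rests on a strong premise: that one ranking of the positions is all a searcher needs in order to plan. Its authors support this with experiments and with an $O(\log N/\underline\mu^2)$ bound on the number of rounds. That bound assumes that the relevant document receives average drift $\underline\mu$, and it has no matching lower bound. It also treats positions as independent detectors, which the authors describe as an approximation. A model that cites exactly one document already violates independence.

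Without independence, the premise is doubtful. Two positions can each differ sharply from all the others and still be indistinguishable from each other. Informativeness then belongs to sets of positions. The best set for screening many candidates can also be unrelated to the best set for separating a few.

We prove that the premise nevertheless holds, up to a universal constant. With one needle and interchangeable distractors, the model is a channel whose input is the needle's position. Context shuffling is then communication with feedback in which every encoder must be a **bijection** from messages to inputs. We determine the complexity of this problem for every channel.

**Contributions.** (1) **Complexity:** we give a formula for the optimal number of calls, with constants independent of $N$, the output alphabet, and the channel. (2) **Optimality:** anchoring with one fixed order attains it, and the order matters only up to dyadic blocks. (3) **Adaptivity:** we determine the advantage over random shuffling for every channel. (4) **Diagnosticity:** the order given by Youden's index can be arbitrarily far from optimal.

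## 2. The Position-Channel Framework

### 2.1 Documents and Positions

There are $N\ge2$ documents and $N$ positions. One document $I$, uniform on $[N]$, is relevant. In round $t$ a policy chooses a permutation $\sigma_t$, using past outputs and private randomness. This puts the needle at $X_t=\sigma_t(I)$. Given $I$ and the past, the output $Y_t$ has law $W_{X_t}$.

Here $W_1,\dots,W_N$ are known distributions on a finite set, not all equal, and otherwise arbitrary. The output may be a set of cited positions, a single citation, a ranking, or any other statistic of the response. The independent-detector model is the case in which $W_x$ is a product of Bernoulli laws, with mean $\mathrm{TPR}_x$ in coordinate $x$ and $\mathrm{FPR}_j$ in each coordinate $j\ne x$.

Let $T^*(W)$ be the least number of rounds after which some policy names $I$ with error at most $1/10$. Let $T^{\rm na}(W)$ be the same quantity when all permutations are chosen in advance.

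### 2.2 Beliefs and Algorithm

Let $b_t(i)$ be the posterior probability that $I=i$ after round $t$.

> **Algorithm 1 (Anchoring with the order $x_1,\dots,x_N$).** In each round $t$:
> 1. Sort the documents by decreasing $b_{t-1}$, breaking ties arbitrarily.
> 2. Place the $j$-th document at position $x_j$ and observe $Y_t$.
> 3. Set $b_t(i)\propto b_{t-1}(i)\,W_{\sigma_t(i)}(Y_t)$.
>
> At the end, output a document of largest belief.

For independent detectors, $b_t$ ranks documents exactly as the log-odds of Byerly and Khashabi do. Algorithm 1 is then their GP-Belief rule, with the order of positions left free.

### 2.3 Diagnosticity

For $0<s\le\frac12$ let
$$d_s(P,Q)=1-\sum_y P(y)^{1-s}Q(y)^s .$$
For an integer $v\ge0$ put $s_v=2^{-v}$ and $K_v=2^{2^v}$. For $v\ge1$, the *level-$v$ diagnosticity* of a nonnegative measure $\mu$ on positions is
$$r_v(\mu)=\min_Q\sum_x\mu(x)\,d_{s_v}(W_x,Q),$$
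where $Q$ ranges over output distributions. For a set $S$, we write $r_v(S)$ for the diagnosticity of its counting measure. For a probability vector $\nu$ and $s=s_v$, Hölder's inequality gives
$$r_v(\nu)=1-\Big[\sum_y\Big(\sum_x\nu(x)W_x(y)^{1-s}\Big)^{1/(1-s)}\Big]^{1-s}. \tag{1}$$
Roughly, this is the expected fraction of $2^v$ bits of evidence that one call supplies, with no credit for any excess.

### 2.4 Shuffling Capacity

Let $V$ be the largest $v\ge1$ with $K_v\le\sqrt N$, and let $V=1$ if $N<16$. Thus $V$ grows like $\log\log N$, and always $N<K_V^4$. Let $\mathcal P_u$ be the set of probability vectors $\nu$ with $\nu(x)\le K_u/N$ for all $x$. Define
$$\mathcal C(W)=\max_{\alpha,\ \nu_u\in\mathcal P_u}\ \ \min_{1\le v\le V}\ \ \sum_{u=1}^{v}\alpha_u\,r_v(\nu_u),$$
where $\alpha$ ranges over probability vectors on $[V]$. We have $0<\mathcal C(W)\le1$. In the $NV$ variables $\alpha_u\nu_u(x)$, this is the maximum of a concave function over a polytope.

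## 3. Theoretical Properties

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Proofs are in Appendix A.

### 3.1 Sample Complexity and Optimality of Anchoring

**Theorem 3.1 (Lower Bound).** *For every channel, $T^*(W)\gtrsim1/\mathcal C(W)$.*

**Theorem 3.2 (One Order Suffices).** *For every channel there is an order of the positions such that, for every $t\ge1$, Algorithm 1 has error probability*
$$\lesssim\big(t\,\mathcal C(W)\big)^{-1/2}$$
*after $t$ rounds. The bound holds from every prior. It also holds if, in each round, the order is rearranged arbitrarily within the blocks of places $\{1,2\},\{3,4\},\{5,\dots,8\},\{9,\dots,16\},\dots$*

*Consequently $T^*(W)\asymp1/\mathcal C(W)$, and anchoring reaches error $1/10$ in $O(T^*(W))$ rounds.*

**Interpretation.** Level $v$ is the task of raising the needle's belief to about $K_v/N$. Until that happens, no policy can give the needle a chance above $K_v/N$ of occupying any particular position. Only the distributions $\nu_u$ with $u\le v$ can therefore contribute to level $v$. The weights $\alpha_u$ divide the time among these distributions, and the slowest level sets the rate.

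An optimal policy may plan over the entire posterior and choose among $N!$ arrangements. Theorem 3.2 says that this is worth only a constant factor over sorting. Its statement about blocks gives a precise counterpart to the finding of Byerly and Khashabi that a coarse ranking of positions accounts for most of their gain.

For error $\delta$, take a majority over $O(\log(1/\delta))$ runs, each with a fresh random labeling of the documents.

### 3.2 Advantage of Strategic Placement

Let $\mathbb U$ be the uniform distribution on positions.

**Theorem 3.3 (Value of Adaptivity).** *For every channel, $T^{\rm na}(W)\asymp1/r_V(\mathbb U)$. Independent uniform shuffles with Bayesian decoding attain this bound. Hence*
$$\frac{T^{\rm na}(W)}{T^*(W)}\asymp\frac{\mathcal C(W)}{r_V(\mathbb U)}\lesssim\log N .$$
*For every $N\ge16$, some channel has ratio $\gtrsim\log N$.*

**Interpretation.** The arrangements used by PSC are optimal among non-adaptive ones, up to a constant, provided likelihoods replace voting. The further gain from adaptivity can be read off the channel before any search is run.

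### 3.3 Why Youden's Index Is Not Enough

Gold Panning orders positions by Youden's index $|\mathrm{TPR}-\mathrm{FPR}|$.

**Proposition 3.4 (Failure of the Youden Order).** *Let $0<\varepsilon\le1/10$. Take independent detectors, $N-1$ of them with $(\mathrm{TPR},\mathrm{FPR})=(\frac12+\varepsilon,\frac12)$ and one with $(\frac\varepsilon2,0)$. Then $T^*\le N\lceil6/\varepsilon\rceil$. With the Youden order, the success probability of GP-Belief tends to $0$ as $N\to\infty$, uniformly in $\varepsilon$ and in horizons $T\le\varepsilon^{-2}$.*

**Interpretation.** Fix a large $N$ and let $\varepsilon\to0$. The loss is unbounded, because Youden's index overlooks a position whose rare citations are conclusive. By Theorem 3.2, changing the order is enough to repair the algorithm.

## 4. Related Work

**Position bias and shuffling.** The search problem and the anchoring rule are due to Byerly and Khashabi (2025), who build on the random shuffling of Tang et al. (2024). We add the general channel model, the capacity formula with its lower bound, and the construction of the order.

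**Active search.** Chernoff (1959) and Naghshvar and Javidi (2013) study general active hypothesis testing, with bounds that match in asymptotic regimes. Probing likely locations is known to be optimal in several specific models. Castañón (1995) treats one probe with symmetric noise. Cohen and Zhao (2015) treat identical independent probes as the error vanishes. Simchi, Kochman and Sabag (2026) treat one Gaussian probe from a uniform prior. Chiu and Javidi (2020) analyze sorted posterior matching for subset queries with size-dependent noise. These results are sharper within their models. To our knowledge, no earlier result gives a constant-factor characterization for arbitrary position channels. The gap between $N$ and $N\log N$ in our example for Theorem 3.3 is familiar from noisy computation (Reischuk & Schmeltz, 1991; Feige et al., 1994).

**Feedback coding.** Expression (1) is a reparametrization of Gallager's (1965) function and Sibson's (1969) information. Our potentials are Rényi versions of the average log-odds of Naghshvar, Javidi and Wigger (2015), and we borrow their leave-one-out mixtures. Their encoders may send many messages to the same input, which is impossible here. The union bound over switching times in our lower bound resembles universal coding of piecewise stationary sources (Willems, 1996). The subadditivity used in Lemma A.3 also follows from a tensorization inequality of Latała and Oleszkiewicz (2000); we include a direct proof.

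## 5. Conclusion

For every position channel, the cost of finding a needle is the reciprocal of the shuffling capacity up to a universal constant, and anchoring to one fixed order attains it. The result assumes one needle, interchangeable distractors, conditionally independent calls, and a known channel. Our constants are large, and we do not claim optimal dependence on a vanishing error probability.

## Impact Statement

This work is theoretical. Applying it requires estimating the channel, and we have not tested the resulting orders on language models.

## A. Proofs

**Setup and notation.** Write $\mathcal C=\mathcal C(W)$. Let $|\mu|$ denote total mass, and put $\langle\mu,Q\rangle_s=\sum_x\mu(x)d_s(W_x,Q)$. As a minimum of nonnegative linear functions, $r_v$ is monotone, homogeneous and superadditive. Define
$$f_s(a,b)=(1-s)a+sb-a^{1-s}b^s\ge0,\qquad f_s^+(a,b)=f_s(a,\min\{a,b\}).$$
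Then $d_s(P,Q)=\sum_yf_s(P(y),Q(y))$, and $d_s$ is jointly convex. The function $f_s^+(a,b)$ is nonincreasing in $b$ and is at most $\min\{a,f_s(a,b)\}$.

Let $h(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2=2d_{1/2}(P,Q)$, and let $h_*=\max_{x,x'}h(W_x,W_{x'})$. We use the standard inequalities $h(P,R)\le2h(P,Q)+2h(Q,R)$ and $h\le D_{\rm KL}$.

### A.1 Four Lemmas

**Lemma A.1 (Comparing Levels).** *Let $0<s\le s'\le\frac12$ and $a,b,c\ge0$.*

*(a) $(s/s')f_{s'}\le f_s\le2f_{s'}$.*

*(b) If $b\le2^{6/s'}c$, then $f_s(a,c)\le f_s^+(a,b)+100\,(s/s')\,f_{s'}(a,c)$.*

*Proof.* (a) The map $s\mapsto f_s(a,b)$ is concave and nonnegative on $(0,1)$. Hence $f_s/s$ is nonincreasing and $f_s/(1-s)$ is nondecreasing.

(b) The cases $a=0$ and $c=0$ are immediate. Otherwise scale to $a=1$ and write $c=e^{-z}$. Put $F_s(z)=f_s(1,e^{-z})$, so that $F_s(0)=0$ and $F_s'(t)=s(e^{-st}-e^{-t})$. If $z\le0$, then
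$$\frac{F_s(z)}s\le\int_0^{|z|}(e^t-1)\,dt\le2\int_0^{|z|}(e^t-e^{s't})\,dt=\frac{2F_{s'}(z)}{s'}.$$
If $z>0$, put $\zeta=\min\{z,1/s'\}$. Since $6\ln2<5$,
$$f_s(1,c)-f_s^+(1,b)\le F_s(z)-F_s\big((z-5/s')_+\big)\le5s\,\zeta\min\{1,z\}.$$
On the other hand,
$$F_{s'}(z)\ge\frac{s'}{e}\int_0^\zeta(1-e^{-t/2})\,dt\ge\frac{s'\,\zeta\min\{1,z\}}{6e}.$$
The claim follows because $30e<100$. ∎

Part (a) gives
$$s\,h\le d_s\le h,\qquad 2^{u-v}r_u\le r_v\le2r_u\quad(u\le v). \tag{2}$$

For a probability vector $\nu$ and $s=s_v$, write
$$q=\frac1{1-s},\qquad \bar W=\sum_x\nu(x)W_x,\qquad G_\nu=\sum_x\nu(x)W_x^{1-s}.$$

**Lemma A.2 (The Mean Is a Good Reference).** $r_v(\nu)\le\langle\nu,\bar W\rangle_s\le1-\|G_\nu\|_q^q\le2r_v(\nu)$.

*Proof.* Jensen's inequality gives $G_\nu\le\bar W^{1-s}$, so $\sum_yG_\nu\bar W^s\ge\sum_yG_\nu^q$. By (1), $\|G_\nu\|_q=1-r_v(\nu)$, and $q\le2$. ∎

**Lemma A.3 (From Distributions to Sets).** *Let $k\ge2$ be an integer and let $\nu\le1/k$ be a probability vector. There is a random set $S$ with $|S|\le k$ such that, for every $v\ge1$,*
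$$\mathbb E\,r_v(S)\ge\tfrac k4\,(1-k^{-s_v})\,r_v(\nu).$$

*Proof.* Partition $[0,1]$ into intervals of lengths $\nu(x)$, and separately into $k$ equal cells. Draw an independent uniform point in each cell, and let $\xi_1,\dots,\xi_k$ be the corresponding positions. Let $S$ be their set and $\hat\nu$ their empirical distribution. Then $\mathbb E\hat\nu=\nu$. No position is drawn more than twice, so $r_v(\hat\nu)\le(2/k)\,r_v(S)$.

For a nonnegative random variable $G$, let $J(G)=\mathbb EG^q-(\mathbb EG)^q$. Since $t^{q-1}$ is concave, differentiation shows that $J(G+c)$ is nonincreasing in $c\ge0$. For independent $G,G'$ it follows that
$$J(G+G')=\mathbb E\,J(G+G'\mid G')+J(\mathbb EG+G')\le J(G)+J(G').$$
Apply this to $G_i=W_{\xi_i}(y)^{1-s}$. Using $\frac1k\sum_i(\mathbb EG_i)^q\ge G_\nu(y)^q$, we get
$$\mathbb E\,G_{\hat\nu}(y)^q-G_\nu(y)^q\le k^{-q}\sum_iJ(G_i)\le k^{1-q}\big(\bar W(y)-G_\nu(y)^q\big).$$
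Sum over $y$. Since $q-1\ge s$, Lemma A.2 yields
$$2\,\mathbb E\,r_v(\hat\nu)\ge1-\mathbb E\|G_{\hat\nu}\|_q^q\ge(1-k^{-s})\,r_v(\nu).\qquad∎$$

For the last lemma, fix a deterministic policy and let $\mathcal G_t$ be generated by $I,Y_1,\dots,Y_t$. Let $R_t$ be $\mathcal G_{t-1}$-measurable output distributions, and put
$$L_t=\prod_{j\le t}\frac{W_{X_j}(Y_j)}{R_j(Y_j)}\in(0,\infty].$$

**Lemma A.4 (Cost of Evidence).** *For every bounded stopping time $\tau$ and every $a>1$,*
$$f_s(1,1/a)\,\Pr(L_\tau\ge a)\le a^s\,\mathbb E\sum_{t\le\tau}d_s(W_{X_t},R_t).$$

*Proof.* Let $\zeta$ be the minimum of $\tau$ and the first exit time of $L$ from $(1/a,a)$. The series $f_s(1,e^z)=\sum_{j\ge2}(s-s^j)z^j/j!$ shows that $f_s(1,a)\ge f_s(1,1/a)$. Hence $f_s(1,1/L_\zeta)\ge f_s(1,1/a)$ on the event $L_\tau\ge a$. Since $1/L$ is a supermartingale,
$$\mathbb Ef_s(1,1/L_\zeta)\le1-\mathbb EL_\zeta^{-s}=\mathbb E\sum_{t\le\zeta}L_{t-1}^{-s}\,d_s(W_{X_t},R_t).$$
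Finally, $L_{t-1}^{-s}\le a^s$ for $t\le\zeta$. ∎

### A.2 Proof of Theorem 3.1 (Lower Bound)

Fix a $T$-round policy with error at most $1/10$. By fixing its best random seed, we may assume that it is deterministic.

**Step 1: the first level.** Take $R_t=Q$ for all $t$. Let $\Pr_0$ be the law under which the outputs are i.i.d. from $Q$ and independent of $I$. For $E\in\mathcal G_t$ we have $\Pr(E,\,L_t<a)\le a\Pr_0(E)$. Applying this to the event of success and to the event $X_t=x$ gives
$$\Pr(L_T\ge a)\ge0.9-a/N,\qquad\Pr(X_t=x,\ L_{t-1}<a)\le a/N. \tag{3}$$
Let $Q$ attain $r_1(\mathbb U)$ and let $a=3/2$. Let $\tau$ be the first time $L\ge a$, capped at $T$. By (3) and Lemma A.4, $0.15\,f_{1/2}(1,2/3)\le a^{3/2}\,T\,r_1(\mathbb U)$. Thus
$$r_1(\mathbb U)\gtrsim1/T. \tag{4}$$

**Step 2: occupation measures.** Put $Z_t=Nb_t(I)$ and $\tau_0=0$. For $1\le u\le V$, let $\tau_u$ be the first time $Z_t\ge K_{u-1}$, capped at $T$. For every $a$,
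$$\Pr(X_t=x,\ Z_{t-1}<a)\le a/N. \tag{5}$$
Indeed, given the past outputs, this event requires one specific document, of belief below $a/N$, to be the needle. Define
$$\pi_u(x)=\frac{2^{1-u}}N+\frac1T\sum_{t\le T}\Pr(X_t=x,\ \tau_{u-1}<t\le\tau_u).$$
Then $2^{1-u}\le|\pi_u|\le2$ and $\sum_u|\pi_u|\le3$. By (5),
$$N\pi_u(x)/|\pi_u|\le1+2^{u-1}K_{u-1}\le K_u,$$
so $\pi_u/|\pi_u|\in\mathcal P_u$.

Let $\rho_v=\max_{\nu\in\mathcal P_v}r_v(\nu)$, attained at $\nu_v^*$. We will show that
$$\sum_{u\le v}r_v(\pi_u)+2^{-v}\rho_v\gtrsim1/T\qquad(1\le v\le V). \tag{6}$$
This suffices. The measures $\mu_u=\pi_u+2^{-u}\nu_u^*$ have total mass at most $4$, and $\mu_u/|\mu_u|\in\mathcal P_u$. Taking $\alpha_u\propto|\mu_u|$ and using superadditivity gives $\mathcal C\gtrsim1/T$.

For $v<12$, (6) follows from (2) and (4), since $\rho_v\ge r_v(\mathbb U)$. Now fix $v\ge12$, and put $s=s_v$, $B=16^v$ and $g=\lceil T/B\rceil$.

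**Step 3: a reference with few switching schedules.** For $u<v$, let $\tilde\tau_u$ be $\tau_u$ rounded up to a multiple of $g$. The vector $(\tilde\tau_u)_{u<v}$ takes at most $B^v$ values. The index
$$u(t)=1+\#\{1\le u<v:\tilde\tau_u<t\}$$
is $\mathcal G_{t-1}$-measurable. Put $\pi_v'=0$, and for $u<v$ put
$$\pi_u'(x)=\frac1T\sum_{t\le T}\Pr\big(X_t=x,\ \tau_u<t\le\min\{\tilde\tau_u,\tau_v\}\big).$$
Then $|\pi_u'|\le(g-1)/T\le1/B$, and $\pi_u'\le K_{v-1}/N$ by (5).

Let $Q_u$ attain $r_v(\pi_u+\pi_u')$, and take $R_t=Q_{u(t)}$. Every round $t\le\tau_v$ with $u(t)=u$ is counted in $\pi_u$ or in $\pi_u'$. Hence
$$\mathbb E\sum_{t\le\tau_v}d_s(W_{X_t},R_t)\le T\sum_{u\le v}r_v(\pi_u+\pi_u').$$

Let $P(Y_1,\dots,Y_t)$ be the marginal probability of the outputs. By Bayes' rule,
$$Z_t/L_t=\prod_{j\le t}Q_{u(j)}(Y_j)\Big/P(Y_1,\dots,Y_t).$$
If the schedule $u(\cdot)$ is replaced by any fixed one, the right side is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality and a union bound over the schedules. With probability at least $0.9$, for all $t\le T$,
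$$Z_t/L_t\le10B^v=10\cdot2^{4v^2}\le K_{v-2}.$$

The probability of success with $Z_T<K_{v-1}$ is at most $K_{v-1}/N\le0.1$. So $Z_{\tau_v}\ge K_{v-1}=K_{v-2}^2$ with probability at least $0.8$. Therefore $L_{\tau_v}\ge K_{v-2}$ with probability at least $0.7$.

Apply Lemma A.4 with $a=K_{v-2}$. Here $a^s=2^{1/4}$ and $f_s(1,1/a)\ge1-s-2^{-1/4}>0.15$. We obtain
$$\sum_{u\le v}r_v(\pi_u+\pi_u')\gtrsim1/T. \tag{7}$$

**Step 4: removing the rounding error.** Fix $u\le v$ and write $\pi,\pi',\rho$ for $\pi_u,\pi_u',\rho_v$. The measure $\omega=\pi+B\pi'+\mathbb U$ has mass in $[1,4]$, and
$$N\omega(x)\le(B+1)K_{v-1}+2\le K_v.$$
Thus $r_v(\omega)\le4\rho$. Let $Q_*$ attain $r_v(\omega)$ and let $Q$ attain $r_v(\pi)$. Then
$$\langle\pi,Q\rangle_s\le\langle\pi,Q_*\rangle_s\le4\rho,\qquad\langle\pi',Q_*\rangle_s\le4\rho/B.$$
By (2), $s|\pi|\,h(Q,Q_*)\le2\langle\pi,Q\rangle_s+2\langle\pi,Q_*\rangle_s$. Hence $s\,h(Q,Q_*)\le2^{v+3}\rho$.

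Put $R=(1-4^{-v})Q+4^{-v}Q_*$. Convexity gives $\langle\pi,R\rangle_s\le r_v(\pi)+4^{1-v}\rho$ and $h(R,Q_*)\le h(Q,Q_*)$. Since $Q_*\le4^vR$, Lemma A.1(b) with $s'=1/v$ gives
$$d_s(W_x,R)\le d_s(W_x,Q_*)+100\,vs\,h(W_x,R)\lesssim v\big(d_s(W_x,Q_*)+2^v\rho\big).$$
So $\langle\pi',R\rangle_s\lesssim v2^v\rho/B\le4^{-v}\rho$. Altogether,
$$r_v(\pi+\pi')\le r_v(\pi)+O(4^{-v}\rho).$$
Sum over $u\le v$ and use $v4^{-v}\le2^{-v}$. Then (7) implies (6). ∎

### A.3 Proof of Theorem 3.2 (One Order Suffices)

**Step 1: drift under any order.** Consider one round. Relabel so that document $i$ is at position $i$ and the beliefs satisfy $p_1\ge\dots\ge p_N$. Put $p_{N+1}=0$. We may assume $p_1<1$, since otherwise the belief never changes. Define
$$\lambda_m=m(p_m-p_{m+1}),\qquad Q=\sum_jp_jW_j,\qquad Q_i=\sum_{j\ne i}\frac{p_jW_j}{1-p_i}.$$
Then $\sum_m\lambda_m=1$ and $\sum_{m\ge2}\lambda_m\ge1-p_1$. For a function $\Phi$ of the belief, let $D\Phi$ be its expected decrease in this round.

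With $s=s_v$, define
$$\Phi_v(p)=N^{-s}\sum_ip_i^{1-s}(1-p_i)^s\in[0,1].$$
On output $y$, the new belief satisfies $p_i'=p_iW_i(y)/Q(y)$ and $1-p_i'=(1-p_i)Q_i(y)/Q(y)$. Therefore
$$D\Phi_v=N^{-s}\sum_ip_i^{1-s}(1-p_i)^s\,d_s(W_i,Q_i). \tag{8}$$
By convexity, $d_s(W_i,Q)\le(1-p_i)\,d_s(W_i,Q_i)$. So $D\Phi_v\ge N^{-s}\sum_ip_i^{1-s}d_s(W_i,Q)$. Since $p_m\le1/m$, we have $p_m^{1-s}-p_{m+1}^{1-s}\ge\frac12m^s(p_m-p_{m+1})$. Summation by parts gives
$$D\Phi_v\ge\frac12\sum_m\lambda_m\Big(\frac mN\Big)^{s_v}\frac{r_v([m])}m. \tag{9}$$
Also $p_i^{1-s}(1-p_i)^s\ge\min\{p_i,p_2\}$ and $N^{s_V}\le16$. So (8) gives
$$D\Phi_V\ge\frac1{16}\sum_{m\ge2}\frac{\lambda_m}m\sum_{i\le m}d_{s_V}(W_i,Q_i). \tag{10}$$

For $0<\theta\le\frac12$, define $\Xi_\theta(p)=1-\sum_ip_i^{1+\theta}\in[0,1]$. For $p_i>0$,
$$\sum_yW_i^{1+\theta}Q^{-\theta}-1\ge\theta D_{\rm KL}(W_i\|Q)\ge\theta\,h(W_i,Q).$$
Sum by parts again, using $p_m^{1+\theta}-p_{m+1}^{1+\theta}\ge(\lambda_m/m)^{1+\theta}$:
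$$D\Xi_\theta\ge2\theta\sum_m(\lambda_m/m)^{1+\theta}\,r_1([m]). \tag{11}$$

We will construct an order and a function $\Psi$ such that
$$0\le\Psi\le3/\mathcal C,\qquad D\Psi\gtrsim(1-p_1)^2. \tag{12}$$
This proves the theorem. The error $e_t=\mathbb E[1-\max_ib_t(i)]$ is nonincreasing because $b_t$ is a martingale. Telescoping (12) and applying Jensen's inequality gives $t\,e_t^2\lesssim1/\mathcal C$.

If $N<16$, put a pair attaining $h_*$ first. Then $r_1([m])\ge h_*/4\ge\mathcal C/2$ for $m\ge2$. By (9), $\Psi=\Phi_1/\mathcal C$ satisfies (12). From now on $N\ge16$.

**Step 2: weights for the levels.** Let $(\alpha_u,\nu_u)$ attain $\mathcal C$. For $u=V,V-1,\dots,1$, let $\Delta_u$ be the largest nonnegative number such that
$$\sum_{v\ge u}\Delta_v\,r_v(\nu_{u'})\le1\qquad\text{for all }u'\le u. \tag{13}$$
Zero is feasible by the previous step of the recursion. The maximum is finite because $\sum_{u'\le u}\alpha_{u'}r_u(\nu_{u'})\ge\mathcal C>0$. Hence equality holds in (13) for some $u'\le u$. Moreover,
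$$\mathcal C\sum_v\Delta_v\le\sum_u\alpha_u\sum_{v\ge u}\Delta_v\,r_v(\nu_u)\le1. \tag{14}$$

Choose $\nu$ among the $\nu_u$ with $r_V(\nu)\ge\mathcal C$. It satisfies $\nu\le N^{-1/2}$. Put $\gamma=1/1600$, and let $w\in[V]$ be least with
$$2^wr_w(\nu)\ge\gamma\,2^Vr_V(\nu).$$
Put $K=K_w\le\sqrt N$ and $\theta=s_w$. Our potential is
$$\Psi=\sum_v\Delta_v\Phi_v+\frac{\Phi_V+\Xi_\theta}{\mathcal C}.$$
By (14), it lies in $[0,3/\mathcal C]$.

**Step 3: one set for each scale.** For each power of two $k$ with $2\le k\le N/4$, we choose a set $S_k$ of at most $k$ positions.

*Large scales, $k>\sqrt N$.* Let $u\le V$ be largest with $kK_u\le N$. Then $N/k<K_u^2$. For $u\le v\le V$ we therefore have $(k/N)^{s_v}\ge\frac14$, and also $k^{-s_v}\le\frac12$. A distribution $\nu_{u'}$ giving equality in (13) is bounded by $1/k$. Applying Lemma A.3 to it gives a set with
$$\sum_v\Delta_v\,(k/N)^{s_v}\,r_v(S_k)\ge k/32. \tag{15}$$

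*Medium scales, $K\le k\le\sqrt N$.* Lemma A.3 gives a set with $r_w(S_k)\ge k\,r_w(\nu)/8$. By (2) and the choice of $w$,
$$r_V(S_k)\ge\gamma k\,\mathcal C/8. \tag{16}$$

*Small scales, $k<K$.* Say that we are in **Case A** if $4^w\le16\cdot2^V$ or $h_*\ge K^2\mathcal C$. In Case A we can choose $S_k$ with
$$r_1(S_k)\gtrsim k\,\mathcal C/\theta. \tag{17}$$
Under the first condition, $r_1(\nu)\ge r_w(\nu)/2\ge\gamma2^w\mathcal C/32$, and Lemma A.3 applies with $v=1$. Under the second, a pair attaining $h_*$ has $r_1\ge h_*/4\ge k2^w\mathcal C/4$.

Otherwise we are in **Case B**, and we put $S_k=\varnothing$ for $k<K$.

List $S_2,S_4,S_8,\dots$ and then all remaining positions, keeping only first occurrences. Call this list $z_1,\dots,z_N$. In Case A it is the final order.

**Step 4: the head of the order in Case B.** In this case much of the evidence comes in jumps too large for Lemma A.3 to capture with a small set. We use the leave-one-out bound (10) instead.

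From $4^w>16\cdot2^V$ we get $w\ge5$ and $\log_2N<4\cdot2^V<(\log_2K)^2/4$. Hence $K\ge2^{32}$, and the measure
$$M=4\sum_{j=1}^NW_{z_j}/j$$
has mass at most $4(1+\ln N)\le K$. Put $s=s_V$, $\bar W=\sum_x\nu(x)W_x$, and
$$\beta=\sum_x\nu(x)\sum_yf_s^+\big(W_x(y),K^6\bar W(y)\big).$$
Minimality of $w$ and (2) give $2^wr_w(\nu)\le4\gamma\,2^Vr_V(\nu)$. By Lemma A.1(b) with $s'=s_w$, and by Lemma A.2,
$$r_V(\nu)\le\langle\nu,\bar W\rangle_s\le\beta+200\cdot2^{w-V}r_w(\nu)\le\beta+\tfrac12r_V(\nu).$$
So $\beta\ge\mathcal C/2$.

Let $E=\{y:M(y)>K^6\bar W(y)/2\}$. On $E$ we have $M/|M|>K^5\bar W/2$. By joint convexity of $h$,
$$K^4\,\bar W(E)\le h(M/|M|,\bar W)\le h_*<K^2\mathcal C.$$
Outputs in $E$ therefore contribute at most $\mathcal C/K^2$ to $\beta$.

Form a random set $S$ by including each $x$ independently with probability $K\nu(x)\le1$. Give each $x\in S$ the score
$$\sum_yf_s^+\big(W_x(y),K^6\bar W(y)\big)\ \mathbf 1\Big\{M(y)+\sum_{z\in S\setminus\{x\}}W_z(y)\le K^6\bar W(y)\Big\}.$$
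Condition on $x\in S$, and take $y\notin E$ with $\bar W(y)>0$. By Markov's inequality, the indicator equals $1$ with probability at least $1-2K^{-5}$. The expected total score is thus at least
$$K(1-2K^{-5})(\mathcal C/2-\mathcal C/K^2)\ge K\mathcal C/4.$$
Since $\mathbb E|S|=K$, some $S$ has total score at least $(|S|+K)\,\mathcal C/8$. Fix such a set, and let $H$ consist of its $\min\{K,|S|\}$ highest-scoring elements.

The final order in Case B is obtained by moving $H$ to the front of the list, in decreasing order of score. For every $j\le K$, the elements of $H$ in the first $j$ places have total score at least $j\,\mathcal C/8$.

Now rearrange this order arbitrarily within blocks, and relabel as in Step 1. For $j\ne i$, the coefficient of $W_j$ in $Q_i$ is at most $\min\{1,2/j\}$, because at least $j-1$ documents other than $i$ have belief at least $p_j$. A position $z_l\notin H$ occupies a place $j\ge l/2$. So if $x\in H$ occupies place $i$, then
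$$Q_i\le M+\sum_{z\in S\setminus\{x\}}W_z .$$
Since $f_s^+$ is nonincreasing in its second argument, $d_s(W_i,Q_i)$ is at least the score of $x$.

Rearranging within blocks preserves the set of the first $2^l$ positions for each $l\ge1$. Taking $j=\min\{2^{\lfloor\log_2m\rfloor},K\}$ therefore gives
$$\sum_{i\le m}d_{s_V}(W_i,Q_i)\ge m\,\mathcal C/64\qquad(2\le m\le\min\{8K,N\}). \tag{18}$$

**Step 5: summing the drifts.** In both cases, $S_k$ lies in the first $2k$ places and $S_2$ lies in the first two. This remains true after rearranging within blocks.

For $m\ge2$, let $k(m)$ be the largest power of two not exceeding $\min\{\max\{m/2,2\},N/4\}$. Then $m/8<k(m)\le m$, and the first $m$ places contain $S_{k(m)}$. Call $m$ large, medium or small according to $k(m)$. Let $\Lambda$ be the sum of $\lambda_m$ over small $m\ge2$, and let $\Lambda'$ be the sum over the other $m\ge2$.

All terms in (9)–(11) are nonnegative. Combining (9) with (15) for large $m$ and with (16) for medium $m$ gives $D\Psi\gtrsim\Lambda'$.

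Every small $m$ is less than $8K$. In Case B, (10) and (18) give $D\Psi\gtrsim\Lambda$. In Case A, (11), (17) and the power mean inequality give
$$D\Psi\gtrsim\sum_{m\text{ small}}\lambda_m^{1+\theta}m^{-\theta}\ge(8K)^{-2\theta}\Lambda^{1+\theta}\gtrsim\Lambda^2,$$
where we used $K^\theta=2$. In both cases $D\Psi\gtrsim(\Lambda+\Lambda')^2\ge(1-p_1)^2$. This proves (12). ∎

### A.4 Proof of Theorem 3.3 (Value of Adaptivity)

Put $s=s_V$ and $\bar W=\frac1N\sum_xW_x$.

**Lower bound.** For $N<16$, use (4). Otherwise fix the permutations of a non-adaptive policy with error at most $1/10$, so that each $X_t$ is uniform. Let $R_t=Q$ attain $r_V(\mathbb U)$. By (3), $\Pr(L_T\ge K_V)\ge0.65$. Also $K_V^s=2$ and $f_s(1,1/K_V)\ge1/8$. Lemma A.4 with $\tau=T$ gives $T\,r_V(\mathbb U)\gtrsim1$.

**Upper bound.** Identity (8) holds for every arrangement. Under a uniform shuffle, given that document $i$ is at $x$, the mean of $Q_i$ is $\bar W_{-x}=(N\bar W-W_x)/(N-1)$. For each $y$, the numbers $W_x(y)$ and $\bar W_{-x}(y)$ are oppositely ordered in $x$. Jensen's inequality and Chebyshev's sum inequality give
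$$\mathbb E\sum_yW_{\sigma(i)}^{1-s}Q_i^s\le\sum_y\frac1N\sum_xW_x^{1-s}\bar W_{-x}^s\le\sum_yG_{\mathbb U}\,\bar W^s\le1-r_V(\mathbb U).$$
Hence $\mathbb E\,\Phi_V(b_t)\le(1-r_V(\mathbb U))^t$. Since $1-\max_ip_i\le16\,\Phi_V(p)$, it suffices to use $O(1/r_V(\mathbb U))$ rounds.

**The ratio.** By (2) and (4), $r_V(\mathbb U)\ge2^{1-V}r_1(\mathbb U)\gtrsim1/(T^*\log N)$.

For tightness, take $W_1=\mathrm{Ber}(3/4)$ and $W_x=\mathrm{Ber}(1/4)$ for $x>1$. Then
$$r_V(\mathbb U)\le s\,D_{\rm KL}(W_1\|W_2)/N\lesssim1/(N\log N).$$
Let $\nu_u$ put mass $K_u/N$ on position $1$ and spread the rest evenly, and take $\alpha_u\ge2^{-u}$. By (2), $\alpha_ur_u(\nu_u)\gtrsim4^{-u}K_u/N\ge1/N$. So $\mathcal C\gtrsim1/N$. ∎

### A.5 Proof of Proposition 3.4 (Failure of the Youden Order)

Place each document at the position with $\mathrm{FPR}=0$ for $\lceil6/\varepsilon\rceil$ rounds. This reveals the needle except with probability at most $e^{-3}<1/10$, which proves the bound on $T^*$.

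The Youden order puts that position last. Until the needle first visits it, the needle's log-odds agree with a random walk $\ell_t$ whose steps are $\ln(1\pm2\varepsilon)$ with probabilities $\frac12\pm\varepsilon$. These steps have nonnegative mean and lie in $[-3\varepsilon,3\varepsilon]$. During this period, $e^{\ell_t}\le2^t$ is the likelihood ratio against the law in which all documents are distractors and $I$ is an independent uniform label. A first visit in round $t+1$ therefore has probability at most $2^t/N$.

Before that visit, the last position is always silent, so the smallest log-odds fall by at least $\varepsilon/2$ per round. A first visit in round $t+1$ thus requires $\ell_t\le-t\varepsilon/2$. By Hoeffding's inequality, this has probability at most $e^{-t/72}$. The probability of ever visiting is at most
$$\sum_{t\ge0}\min\{2^t/N,\ e^{-t/72}\},$$
which does not depend on $\varepsilon$ and tends to $0$ as $N\to\infty$.

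Finally, $\mathbb Ee^{\ell_T}=(1+4\varepsilon^2)^T\le e^4$ for $T\le\varepsilon^{-2}$. By the same change of measure, the probability of succeeding without a visit is at most
$$\Pr\big(e^{\ell_T}>\sqrt N\big)+\frac{\sqrt N}N\le\frac{e^4+1}{\sqrt N}.\qquad∎$$
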